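\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Strongly-Polynomial Policy Gradient Methods\\
with Optimal Gradient Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many exact policy gradients a deterministic method
needs to solve a Markov decision process (MDP) with $n$ states, $k$ actions and
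effective horizon $H=(1-\gamma)^{-1}$. Ju and Lan proved that policy mirror
descent (PMD) needs $O(nkH\log(nkH))$ of them. We show that the worst-case answer
is exactly $n$, and we attain it with two methods. The first restarts PMD from a
balanced pool of policies. It reaches an optimal policy in
$O(n\log k\cdot H\log 2H)$ steps, with finite step sizes and a general Bregman
distance, whereas without restarts no step size rule can avoid $\Omega(nk)$ steps.
For a known model and fixed $\gamma$, it runs in $O(n^3k\log k)$ operations. This
improves the deterministic bound of Graur, Sidford and Tu by a factor of order at
least $k/\log k$, a gain for which they used randomization. The second is a bundle
method that stops within $n$ iterations for every discount factor, number of
actions and convex regularizer. Combined with the recent strongly-polynomial
algorithm for linear programming, it solves unregularized MDPs in
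strongly-polynomial time when $\gamma$ is part of the input.
\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) are the standard model of sequential decision
making under uncertainty, and they underlie most of reinforcement
learning~\cite{puterman}. A basic question about an algorithm for MDPs is whether
it reaches an exactly optimal policy with an effort that is bounded in terms of the
dimensions of the problem. We study this question for methods that learn about the
MDP through policy gradients. Throughout, $n$ is the number of states, $k\ge2$ is
the number of actions per state, $\gamma$ is the discount factor, and
$H=(1-\gamma)^{-1}$.

Answers are available for each of the three main families of algorithms. In dynamic
optimization, Ye~\cite{ye11} proved that Howard's policy iteration is
strongly-polynomial for fixed $\gamma$, and his bound was later sharpened to
$O(nkH\log 2H)$ iterations~\cite{hmz,scherrer}. In linear optimization, an interior
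point method needs only logarithmic dependence on $H$~\cite{ye05}. Following the
central path cannot remove this dependence~\cite{kaul}, but the recent
strongly-polynomial algorithm for general linear programs does, at the price of
large exponents~\cite{openai,lp50}. In nonlinear optimization, the theory of policy
gradient methods has mostly concerned approximate
solutions~\cite{agarwal,lan,xiao,johnson}. Ju and Lan~\cite{julan} obtained the
first strongly-polynomial bound in this family. Their version of policy mirror
descent (PMD) uses the Euclidean distance, step sizes scaled by an advantage gap
function, and a periodic policy iteration step. It finds an optimal policy in
$O(nkH\log(nkH))$ iterations. Nanda and Chen~\cite{nanda} later proved a bound of
$O(nkH\log 2H)$ for a dual-averaged form of policy iteration.

One limitation of these iteration bounds is their linear growth in $k$. Their proofs
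rule out one action at a time. Since an iteration already inspects every action, the
running time is quadratic in $k$. Graur, Sidford and Tu~\cite{gst} recently avoided
this by restarting from a policy drawn at random from the actions not yet ruled out.
They need $\tilde O(n)$ restarts in expectation, while their deterministic algorithm
needs $O(nk)$.

A second limitation is that the result of~\cite{julan} requires a fixed discount
factor and excludes regularization. It is also not accompanied by a lower bound. So
it is unclear which of the factors $n$, $k$ and $H$ reflect the information carried
by a policy gradient, and which reflect only the way PMD uses it.

In this paper we address both limitations. Our main tool for the first is a
\emph{balanced pool} of $k$ deterministic policies that use the remaining actions
evenly. We restart PMD from a policy that is at least as good as every member of the
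pool. One short run of PMD then rules out an action of \emph{every} member, and a
counting argument limits the number of restarts to $n(1+\ln k)$. This gives a
deterministic method with $O(n\log k\cdot H\log 2H)$ PMD steps
(Theorem~\ref{thm:main}). The bound holds with finite step sizes and covers the
Kullback--Leibler (KL) divergence, that is, the natural policy gradient update. Per
restart, maintaining the pool costs on the order of one Bellman backup in our
operation count. By reusing past gradients, the whole method needs at most $n$ of
them (Corollary~\ref{cor:runtime}).

For the second limitation, we give a bundle method that combines past gradients with
weights of either sign. It stops at an optimal policy within $n$ iterations, for all
$\gamma$, all $k$ and all convex regularizers (Theorem~\ref{thm:bundle}). Without
regularization its subproblems are linear programs, and with~\cite{openai} as a
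subroutine it is strongly-polynomial for arbitrary $\gamma$. No other result of ours
depends on~\cite{openai}. Two lower bounds complete the picture. PMD without
restarts needs $\Omega(nk)$ iterations whatever its step sizes
(Theorem~\ref{thm:pmdlower}), and no deterministic method can always succeed with
$n-1$ gradients (Theorem~\ref{thm:lower}). To our knowledge, the exact gradient
complexity of solving an MDP had not been determined before. As in the
strongly-polynomial result of~\cite{julan}, gradients are assumed to be exact.

Section~\ref{sec:mdp} sets up the problem and explains how gradients can be reused.
Section~\ref{sec:pmd} analyzes restarted PMD, and Section~\ref{sec:bundle} analyzes
the bundle method. The lower bounds are in Section~\ref{sec:lower}.

\subsection{Notation}
We write $\Delta_k$ for the probability simplex in $\R^k$, $e_a$ for its vertices,
$u$ for the uniform distribution, and $\one$ for a vector of ones. Inequalities
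between vectors hold entrywise. The Bregman distance generated by a continuous
convex function $w:\R^k_+\to\R$ is
\[
 D(q,p):=w(p)-w(q)-\langle\nabla w(q),p-q\rangle .
\]
As usual, $w$ is assumed differentiable at $u$ and at the points returned by the
prox-mapping $p^+\in\argmin_{p\in\Delta_k}\{\eta\langle y,p\rangle+D(q,p)\}$. The
optimality condition of this problem gives the three-point inequality (see,
e.g.,~\cite{lan,julan})
\begin{equation}\label{eq:three}
 \eta\langle y,p^+-p\rangle+D(p^+,p)\le D(q,p),\qquad\forall p\in\Delta_k .
\end{equation}
We fix a positive number $\bar D\ge\max_aD(u,e_a)$. One can take $\bar D=1/2$ for
the Euclidean distance $\frac12\|p-q\|_2^2$ and $\bar D=\ln k$ for the KL
divergence.

An algorithm for rational MDPs is \emph{strongly-polynomial} if its number of
arithmetic operations and comparisons is polynomial in $n$ and $k$, and all numbers
it computes have size polynomial in the input size $L$. It is strongly-polynomial
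\emph{for fixed $\gamma$} if these polynomials are allowed to depend on $\gamma$.

\section{Markov decision process, the advantage gap, and reuse of gradients}
\label{sec:mdp}
An MDP consists of states $\cS=\{1,\dots,n\}$, actions $\cA=\{1,\dots,k\}$, a
transition kernel $\cP$, costs $c(s,a)$, and a discount factor $\gamma\in[0,1)$. A
policy $\pi$ assigns a distribution $\pi(\cdot|s)\in\Delta_k$ to each state, and
$P_\pi$ denotes its transition matrix. A deterministic policy is also viewed as a
map $\sigma:\cS\to\cA$. Using the distribution $p$ at state $s$ incurs an additional
cost $h^p(s)$, which is continuous and convex in $p$. The MDP is
\emph{unregularized} if $h=0$.

For any vector $v\in\R^n$, define
\begin{align*}
 Q[v](s,a)&:=c(s,a)+\gamma\textstyle\sum_{s'}\cP(s'|s,a)v(s'),\qquad
 A[v](s,a):=Q[v](s,a)-v(s),\\
 (T_\pi v)(s)&:=\langle Q[v](s,\cdot),\pi(\cdot|s)\rangle+h^{\pi(\cdot|s)}(s).
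\end{align*}
Computing $Q[v]$ from the model is called a \emph{backup}, and it takes $O(n^2k)$
operations. The map $T_\pi$ is monotone, and its unique fixed point is the value
function $V^\pi$. There is an optimal policy $\pi^*$, whose value $V^*$ satisfies
$V^*\le V^\pi$ and $V^*\le T_\pi V^*$ for all $\pi$~\cite{puterman,gsp}. We put
$Q^\pi:=Q[V^\pi]$, $A^\pi:=A[V^\pi]$ and $A^*:=A[V^*]$. When $h=0$, we take $\pi^*$
to be deterministic. In that case $A^*\ge0$, and each state has an action with
$A^*(s,a)=0$, which we call \emph{optimal}.

The \emph{gradient oracle} takes a policy $\pi$ and returns $Q^\pi$, from which
$V^\pi$ and $A^\pi$ follow. This is the first-order information consumed by one
iteration of PMD, and we call it a \emph{policy gradient}. (The action-value
function of~\cite{julan} differs from ours by the known term $h^{\pi(\cdot|s)}(s)$.)
Unless we say that the model is known, a method is given only $n$, $k$, $\gamma$,
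$h$ and this oracle.

\subsection{Performance difference and the advantage gap}
We use the performance difference lemma~\cite{kakade} with an arbitrary vector in
place of one of the two value functions.

\begin{lemma}\label{lem:pd}
For every policy $\pi$ and every $v\in\R^n$,
\[
 V^\pi-v=(I-\gamma P_\pi)^{-1}(T_\pi v-v),
\]
and $(I-\gamma P_\pi)^{-1}$ is nonnegative with all row sums equal to $H$. If
$T_\pi v\le v$, then $V^\pi\le T_\pi v$.
\end{lemma}
\begin{proof}
We have $V^\pi-v=\gamma P_\pi(V^\pi-v)+(T_\pi v-v)$ and
$(I-\gamma P_\pi)^{-1}=\sum_{i\ge0}\gamma^iP_\pi^i$. If $T_\pi v\le v$, the identity
gives $V^\pi\le v$, and so $V^\pi=T_\pi V^\pi\le T_\pi v$.
\end{proof}

For $h=0$, let $g(v):=\max_{s,a}\{-A[v](s,a)\}$. At $v=V^\pi$ this is the maximum
of the advantage gap function of~\cite{julan}. Part (a) below is essentially their
bound, part (b) is the observation behind~\cite{ye11,hmz,scherrer}, and part (c)
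underlies the classical test for non-optimal actions~\cite{macqueen}.

\begin{lemma}\label{lem:gap}
Let $h=0$.
\begin{enumerate}
\item[(a)] If $v\ge V^*$, then $g(v)\le\|v-V^*\|_\infty\le Hg(v)$.
\item[(b)] For every deterministic policy $\sigma$, some state $s$ satisfies
$A^*(s,\sigma(s))\ge\|V^\sigma-V^*\|_\infty/H$.
\item[(c)] If $0\le v-V^*\le\epsilon\one$, then $|A[v](s,a)-A^*(s,a)|\le\epsilon$
for all $(s,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the first inequality follows from $Q[v](s,a)\ge Q[V^*](s,a)\ge V^*(s)$. The
second follows from Lemma~\ref{lem:pd} with $\pi=\pi^*$, since
$v-T_{\pi^*}v\le g(v)\one$. Part (b) is Lemma~\ref{lem:pd} with $\pi=\sigma$ and
$v=V^*$. For (c), put $z=v-V^*$. Then
$A[v](s,a)-A^*(s,a)=\gamma\langle\cP(\cdot|s,a),z\rangle-z(s)$, which lies in
$[-\epsilon,\gamma\epsilon]$.
\end{proof}

\subsection{Reuse of past gradients}\label{sec:reuse}
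Suppose the oracle has been called at $\pi^{(1)},\dots,\pi^{(d)}$. Let
\[
 \cL:=\operatorname{aff}\{V^{\pi^{(1)}},\dots,V^{\pi^{(d)}}\}+\R\one ,
\]
with $\cL=\emptyset$ before the first call. The map $v\mapsto A[v]$ is affine, and
adding $\one$ to $v$ lowers each entry of $A[v]$ by $1-\gamma$. Hence the answers
received so far determine $A[v]$ on all of $\cL$. Affine combinations of past
iterates are familiar from Anderson acceleration~\cite{anderson}, and a related
dimension count appears in~\cite{wen}.

\begin{lemma}\label{lem:reuse}
Suppose the oracle is called at a policy only when its value lies outside the
current $\cL$. Then it is called at most $n$ times, and $\cL=\R^n$ after $n$ calls.
For any policy $\pi$, one can decide whether $V^\pi\in\cL$, and if so compute
$V^\pi$ and $Q^\pi$, without a new call. This takes $O(n^3+n^2k)$ operations,
besides evaluating $h$ at $\pi$.
\end{lemma}
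\begin{proof}
The first call makes $\cL$ a line, and each further call raises its dimension by
one. This proves the first claim. After $d\ge1$ calls, write
$\cL=\{v^1+Bz:z\in\R^d\}$, where $v^1=V^{\pi^{(1)}}$ and $B$ has the linearly
independent columns $\one$ and $V^{\pi^{(i)}}-v^1$, $2\le i\le d$. Then
$A[v^1+Bz]=A[v^1]+Cz$, where $C\in\R^{nk\times d}$ has the known columns
$-(1-\gamma)\one$ and $A^{\pi^{(i)}}-A^{\pi^{(1)}}$.

Let $M_\pi\in\R^{n\times d}$ have rows
$M_\pi(s,\cdot)=\sum_a\pi(a|s)C((s,a),\cdot)$, and let $b_\pi=v^1-T_\pi v^1$. Both
can be formed from the stored answers in $O(n^2k)$ operations. The vector $v^1+Bz$
is a fixed point of $T_\pi$ if and only if $M_\pi z=b_\pi$. Moreover,
$M_\pi=-(I-\gamma P_\pi)B$ has full column rank. It therefore suffices to compute
\begin{equation}\label{eq:ls}
 z=(M_\pi^\top M_\pi)^{-1}M_\pi^\top b_\pi
\end{equation}
and check whether $M_\pi z=b_\pi$. If so, $V^\pi=v^1+Bz$ and $A^\pi=A[v^1]+Cz$.
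\end{proof}

This lemma can be attached to any method, including that of~\cite{julan}. On its
own it saves no iterations and no arithmetic, because it replaces oracle calls by
linear systems of similar size. The next two sections reduce the number of
iterations as well.

\section{Restarted PMD and a faster strongly-polynomial runtime}\label{sec:pmd}
In this section $h=0$. We first show that a short run of PMD reduces the advantage
gap by a prescribed factor, and then explain where each run should start.

\subsection{Warm-started PMD}
We allow two ways to update the value estimate $v$ after moving to a policy $\pi$:
\[
 \cC(\pi,v):=V^\pi\quad\text{(exact critic)},\qquad
 \cC(\pi,v):=T_\pi v\quad\text{(one-step critic)}.
\]
The exact critic gives ordinary PMD~\cite{lan}. The one-step critic~\cite{gsp} is
cheaper when the model is known. Let
\[
 N:=\lceil 2H\ln(6H^2)\rceil .
\]

\begin{algorithm}[ht]
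\caption{Warm-started PMD}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bar v\in\R^n$ with $g:=g(\bar v)>0$
\STATE Set $v_0=\bar v+Hg\one$, and $\pi_0(\cdot|s)=u$ for all $s$
\FOR{$t=0,\dots,N-1$}
\STATE With $\eta_t=(2H)^t\bar D/g$, compute for all $s$
\[
 \pi_{t+1}(\cdot|s)\in\argmin_{p\in\Delta_k}
 \{\eta_t\langle Q[v_t](s,\cdot),p\rangle+D(\pi_t(\cdot|s),p)\}
\]
\STATE Set $v_{t+1}=\cC(\pi_{t+1},v_t)$
\ENDFOR
\RETURN $v_N$
\end{algorithmic}
\end{algorithm}

Increasing step sizes are a well-known route to linear
convergence~\cite{xiao,johnson,julan}. We include the short proof for the variant
that we need.

\begin{lemma}\label{lem:inner}
Suppose $T_\sigma\bar v\le\bar v$ for a deterministic policy $\sigma$. With either
critic, the output of Algorithm~\ref{alg:inner} satisfies
$0\le v_N-V^*\le\frac{g}{3H}\one$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:pd} gives $\bar v\ge V^\sigma\ge V^*$, so $v_0\ge V^*$. We first show
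that
\begin{equation}\label{eq:critic}
 V^*\le v_{t+1}\le T_{\pi_{t+1}}v_t,\qquad 0\le t<N.
\end{equation}
For the one-step critic this follows by induction, because $v_t\ge V^*$ implies
$T_{\pi_{t+1}}v_t\ge T_{\pi_{t+1}}V^*\ge V^*$. For the exact critic,
Lemma~\ref{lem:pd} reduces the claim to $T_{\pi_{t+1}}v_t\le v_t$. If $t\ge1$,
then~\eqref{eq:three} with $p=\pi_t(\cdot|s)$ gives
$T_{\pi_{t+1}}v_t\le T_{\pi_t}v_t=v_t$. If $t=0$, then~\eqref{eq:three} with
$p=e_{\sigma(s)}$ gives
\[
 T_{\pi_1}v_0\le T_\sigma v_0+(\bar D/\eta_0)\one
 \le\bar v+(\gamma H+1)g\one=v_0 .
\]

Now let $E_t:=2Hg(1-\frac1{2H})^t$ and $D_t(s):=D(\pi_t(\cdot|s),\pi^*(\cdot|s))$. We
claim that
\begin{equation}\label{eq:ind}
 v_t(s)-V^*(s)\le E_t\quad\text{and}\quad D_t(s)\le\frac{\eta_tE_t}{2H},
 \qquad\forall s\in\cS .
\end{equation}
For $t=0$, these follow from Lemma~\ref{lem:gap}(a) and $\eta_0E_0/(2H)=\bar D$.
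Assume they hold for $t$. By~\eqref{eq:three} with $p=\pi^*(\cdot|s)$,
\begin{align*}
 \big[(T_{\pi_{t+1}}v_t)(s)-V^*(s)\big]+\frac{D_{t+1}(s)}{\eta_t}
 &\le\big[(T_{\pi^*}v_t)(s)-V^*(s)\big]+\frac{D_t(s)}{\eta_t}\\
 &\le\gamma E_t+\frac{E_t}{2H}=E_{t+1}.
\end{align*}
Both terms on the left are nonnegative, so each is at most $E_{t+1}$. Together
with~\eqref{eq:critic} and $\eta_{t+1}=2H\eta_t$, this proves~\eqref{eq:ind} for
$t+1$. Finally, $E_N\le2Hg\,e^{-N/(2H)}\le g/(3H)$.
\end{proof}

\subsection{Restarting from a balanced pool}
For each state we keep an ordered list $\cA_s$ of the actions not yet ruled out. We
also keep a pool of deterministic policies $\sigma_1,\dots,\sigma_k$ with
$\sigma_j(s)\in\cA_s$. The \emph{load} of an action $a\in\cA_s$ is the number of
indices $j$ with $\sigma_j(s)=a$.

To \emph{delete} $(s,a)$, we remove $a$ from $\cA_s$ and then go through the members
$j$ with $\sigma_j(s)=a$. For each of them, we set $\sigma_j(s)$ to the first action
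of $\cA_s$ and move that action to the end of the list. Each such change is called a
\emph{reassignment}. The lists constrain only the pool, and PMD itself always runs
on the full action set.

\begin{algorithm}[ht]
\caption{Restarted PMD}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Set $\cA_s=(1,\dots,k)$ and $\sigma_j(s)=j$ for all $s$ and $j$
\LOOP
\STATE For all $s$, pick $j(s)\in\argmin_jV^{\sigma_j}(s)$, and set
$\underline v(s)=V^{\sigma_{j(s)}}(s)$ and $\sigma(s)=\sigma_{j(s)}(s)$
\STATE Set $\bar v=\cC(\sigma,\underline v)$ and $g=g(\bar v)$. If $g=0$,
\textbf{return} $\sigma$
\STATE Let $v$ be the output of Algorithm~\ref{alg:inner} on input $\bar v$
\STATE Delete, one after another, all $(s,a)$ with $a\in\cA_s$ and
$A[v](s,a)>g/(3H)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The alternation of approximate solution and deletion follows~\cite{gst}, where each
run starts from a random policy. The policy $\sigma$ is formed by policy
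switching~\cite{chang04}, which has also been applied to randomly evolving
populations~\cite{chang05}. The new ingredients are the balanced pool and the count
of its reassignments. The following property of policy switching is known.

\begin{lemma}\label{lem:switch}
In Algorithm~\ref{alg:outer}, we have $T_\sigma\bar v\le\bar v$ and
$V^\sigma\le\bar v\le V^{\sigma_j}$ for all $j$.
\end{lemma}
\begin{proof}
By monotonicity,
$(T_\sigma\underline v)(s)\le(T_{\sigma_{j(s)}}V^{\sigma_{j(s)}})(s)=\underline v(s)$.
Lemma~\ref{lem:pd} then gives
$V^\sigma\le T_\sigma\underline v\le\underline v\le V^{\sigma_j}$. The vector
$\bar v$ is either $V^\sigma$ or $T_\sigma\underline v$, and both satisfy
$T_\sigma\bar v\le\bar v$.
\end{proof}

We call a pass through the loop a \emph{restart} if it invokes
Algorithm~\ref{alg:inner}. The next two lemmas bound the number of reassignments
from below and from above.

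\begin{lemma}\label{lem:progress}
No optimal action is ever deleted, and every restart makes at least $k$
reassignments.
\end{lemma}
\begin{proof}
Consider a restart and let $\epsilon=g/(3H)>0$. By Lemmas~\ref{lem:switch},
\ref{lem:inner} and~\ref{lem:gap}(c), we have $|A[v](s,a)-A^*(s,a)|\le\epsilon$ for
all $(s,a)$. An optimal action therefore has $A[v](s,a)\le\epsilon$ and is kept. In
particular, no list becomes empty.

Take any member $\sigma_j$ of the pool at the beginning of the restart. By
Lemma~\ref{lem:gap}(b), Lemma~\ref{lem:switch} and Lemma~\ref{lem:gap}(a), in this
order, there is a state $s$ with
\[
 A^*(s,\sigma_j(s))\ge\frac{\|V^{\sigma_j}-V^*\|_\infty}{H}
 \ge\frac{\|\bar v-V^*\|_\infty}{H}\ge\frac gH=3\epsilon .
\]
Thus $A[v](s,\sigma_j(s))\ge2\epsilon$, and this pair is deleted. So each of the $k$
members is reassigned at least once.
\end{proof}

\begin{lemma}\label{lem:count}
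Algorithm~\ref{alg:outer} makes at most $nk(1+\ln k)$ reassignments in total.
\end{lemma}
\begin{proof}
Fix a state $s$. We claim that the loads are nondecreasing along the list $\cA_s$
and differ by at most one. This holds initially, when all loads equal one. It is
preserved when an action is removed. It is also preserved when the first action
gains one unit of load and moves to the end.

Between deletions, the loads sum to $k$. Hence, when the list has $r$ actions, every
load is at most $\lceil k/r\rceil$, and the next deletion at $s$ causes at most that
many reassignments. Each value $r=k,k-1,\dots,2$ occurs for at most one deletion. The
total at state $s$ is therefore at most
$\sum_{r=2}^k\lceil k/r\rceil\le k\ln k+k$.
\end{proof}

We can now state the iteration complexity.

\begin{theorem}\label{thm:main}
For every unregularized MDP, with any Bregman distance and either critic,
Algorithm~\ref{alg:outer} returns an optimal deterministic policy after at most
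$n(1+\ln k)$ restarts. Its total number of PMD steps is at most
\[
 n(1+\ln k)\,\big\lceil 2H\ln(6H^2)\big\rceil .
\]
\end{theorem}
\begin{proof}
If $R$ restarts take place, Lemmas~\ref{lem:progress} and~\ref{lem:count} give
$Rk\le nk(1+\ln k)$. So the algorithm stops, having taken $N$ steps per restart.
When it stops, $g(\bar v)=0$, and hence $\bar v=V^*$ by Lemma~\ref{lem:gap}(a). Since
$V^\sigma\le\bar v$, the policy $\sigma$ is optimal.
\end{proof}

Compared with~\cite[Section~3.3]{julan}, the factor $k-1$ becomes $1+\ln k$, and $n$
and $k$ disappear from the remaining logarithm. The restriction to the Euclidean
distance and the infinite step sizes are also gone.

\subsection{A strongly-polynomial implementation}
Theorem~\ref{thm:main} does not charge for the values of the pool. Computing them
from scratch would take $k$ policy evaluations per restart. However,
Lemma~\ref{lem:count} shows that the pool changes in few entries overall, so these
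values can be maintained by rank-one updates.

\begin{corollary}\label{cor:runtime}
Let $D$ be the Euclidean distance.
\begin{enumerate}
\item[(a)] With the exact critic and access only to the gradient oracle,
Algorithm~\ref{alg:outer} can be implemented with at most $n$ policy gradients and
$O((n^4+n^3k)\log k\cdot H\log2H)$ operations.
\item[(b)] With the one-step critic and a known model, it can be implemented with
$O(n^3k\log k\cdot H\log 2H)$ operations.
\end{enumerate}
Both implementations are deterministic and strongly-polynomial for fixed $\gamma$.
\end{corollary}
\begin{proof}
A projection onto $\Delta_k$ takes $O(k)$ operations~\cite{brucker}. With linked
lists, the bookkeeping takes $O(1)$ operations per deletion and per reassignment.

For (b), store $(I-\gamma P_{\sigma_j})^{-1}$ for each $j$. Computing these matrices
initially costs $O(n^3k)$. A reassignment changes one row of one matrix
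$I-\gamma P_{\sigma_j}$, which stays invertible, so the Sherman--Morrison formula
updates its inverse in $O(n^2)$ operations. By Lemma~\ref{lem:count}, all updates
cost $O(n^3k\log k)$. Each pass through the loop spends $O(n^2k)$ operations to read
off the values of the pool, and performs $O(N)$ backups. Theorem~\ref{thm:main} now
gives the bound.

For (a), answer every request for a value or a gradient through
Lemma~\ref{lem:reuse}, so that the oracle is called at most $n$ times. Note that
$Q[v_0]$ is obtained from $Q^\sigma$ by adding $\gamma Hg$ to each entry. The
policies $\sigma,\pi_1,\dots,\pi_N$ account for $O(nN\log k)$ requests overall, at
$O(n^3+n^2k)$ operations each.

For each member of the pool, store $M_{\sigma_j}$ and
$(M_{\sigma_j}^\top M_{\sigma_j})^{-1}$. Then~\eqref{eq:ls} either yields
$V^{\sigma_j}$ or shows that a call is needed, in $O(n^2)$ operations. A
reassignment replaces one row of $M_{\sigma_j}$. We add the new row before removing
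the old one. The Gram matrix then stays positive definite, and two Sherman--Morrison
updates suffice. An oracle call appends a column to every $M_{\sigma_j}$, and the
block inversion formula handles this in $O(n^2)$ operations per member. The pool
therefore costs $O(n^3k\log k)$ in total.

The sizes of the numbers are bounded in Appendix~\ref{app:size}.
\end{proof}

\begin{table}[ht]
\centering
\caption{Exact solution of a known MDP for fixed $\gamma$. Here $\omega<2.372$ is the
matrix multiplication exponent. In the first row we charge one linear solve and one
backup per iteration.}\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}\toprule
Method & Iterations & Operations & Guarantee\\\midrule
PMD~\cite{julan} & $O(nk\log nk)$ & $O((n^{\omega+1}k+n^3k^2)\log nk)$ & deterministic\\
Policy iteration~\cite{scherrer} & $O(nk)$ & $O(n^{\omega+1}k+n^3k^2)$ & deterministic\\
\cite[Corollary 1.3]{gst} & $O(nk)$ & $O(n^{\omega+1}k+n^3k^2)$ & deterministic\\
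\cite[Corollary 1.6]{gst} & $\tilde O(n)$ & $\tilde O(n^{\omega+1}+n^3k)$ & in expectation\\
Corollary~\ref{cor:runtime}(b) & $O(n\log k)$ & $O(n^3k\log k)$ & deterministic\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares this result with earlier bounds for fixed $\gamma$. The
bound for general linear programs in~\cite{lp50} has an additive term of degree $50$,
so it competes only when $k$ is a very high power of $n$. Several bounds
in~\cite{gst} have a better dependence on $H$ than ours, because they use faster
approximate solvers. Such solvers can be used with the pool as well.

\begin{remark}
Suppose an algorithm computes the optimal value of an MDP to accuracy
$\delta\|c\|_\infty$ in $\mathcal T(\delta)$ operations. In place of
Algorithm~\ref{alg:inner}, apply it with $\delta=1/(6H^2)$ to the costs
$c'=\min\{A[\bar v],Hg\}$, which satisfy $\|c'\|_\infty\le Hg$. The optimal value for
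$c'$ is $V^*-\bar v$. Indeed, at this vector an unclipped action has advantage
$A^*(s,a)$, a clipped action has advantage at least $Hg-\gamma Hg>0$, and optimal
actions are unclipped by Lemma~\ref{lem:gap}(a) and (c). Adding
$\bar v+\frac g{6H}\one$ to the output thus gives a vector satisfying the conclusion
of Lemma~\ref{lem:inner}. So an MDP can be solved exactly in
\[
 O(n^3k\log k)+O(n\log k)\cdot\mathcal T\big(1/(6H^2)\big)
\]
operations. This is a deterministic counterpart of the randomized reduction
in~\cite[Theorem~1.4]{gst}.
\end{remark}

\section{A bundle method for arbitrary discount factors and regularizers}
\label{sec:bundle}
We now allow any regularizer $h$, and remove $k$ and $H$ from the iteration count.
In exchange, the subproblem will couple the states.

\subsection{Termination in $n$ iterations}
Let $\rho$ be the uniform distribution on $\cS$ and let
$f(\pi):=\langle\rho,V^\pi\rangle$. Since $\rho$ is positive, $\pi$ is optimal if and
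only if $f(\pi)\le f(\pi^*)$. For $v\in\R^n$, $\mu\in\Delta_n$ and a policy $\pi$,
define
\[
 \Lambda(v;\mu,\pi):=\langle\rho,v\rangle+H\langle\mu,T_\pi v-v\rangle .
\]
One can view $\Lambda(V^{\pi_i};\mu,\pi)$ as the prediction of $f(\pi)$ made by the
gradient at $\pi_i$, given a guess $\mu$ for the visitation distribution of $\pi$.
When the guess is right, all predictions are correct. So we require the predictions
to agree, and minimize their common value:
\begin{equation}\label{eq:sub}
 \min_{\mu\in\Delta_n,\ \pi}\ \Lambda(V^{\pi_1};\mu,\pi)\quad\text{s.t.}\quad
 \Lambda(V^{\pi_i};\mu,\pi)=\Lambda(V^{\pi_1};\mu,\pi),\quad i=2,\dots,t.
\end{equation}
In the variable $x(s,a)=\mu(s)\pi(a|s)$, which ranges over $\Delta_{nk}$, we have
\[
 \Lambda(V^{\pi_i};\mu,\pi)=f(\pi_i)+H\langle A^{\pi_i},x\rangle
 +H\textstyle\sum_s\mu(s)h^{\pi(\cdot|s)}(s).
\]
The last term is a sum of perspectives of convex functions, and it cancels in the
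constraints. Hence~\eqref{eq:sub} is a convex program over a simplex with $t-1$
linear equations, and it is a linear program when $h=0$. At states with $\mu(s)=0$,
we let $\pi$ choose the first action.

\begin{algorithm}[ht]
\caption{Policy bundle method}\label{alg:bundle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a deterministic policy $\pi_1$
\FOR{$t=1,2,\dots$}
\STATE Call the gradient oracle at $\pi_t$ and update $\cL$
\STATE Let $(\mu,\pi)$ be an optimal solution of~\eqref{eq:sub}
\STATE If $V^\pi\in\cL$ (tested as in Lemma~\ref{lem:reuse}), \textbf{return} $\pi$.
Otherwise set $\pi_{t+1}=\pi$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bundle}
For every $\gamma\in[0,1)$, every $k$ and every continuous convex regularizer,
Algorithm~\ref{alg:bundle} returns an optimal policy after at most $n$ iterations,
and so uses at most $n$ policy gradients. The same holds if $\pi_{t+1}$ is taken to
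be any policy whose value lies outside $\cL$.
\end{theorem}
\begin{proof}
Let $\kappa^\top=(1-\gamma)\rho^\top(I-\gamma P_{\pi^*})^{-1}$. By
Lemma~\ref{lem:pd}, $\kappa\in\Delta_n$ and $\Lambda(v;\kappa,\pi^*)=f(\pi^*)$ for
every $v$. Thus $(\kappa,\pi^*)$ is feasible for~\eqref{eq:sub}. By compactness, an
optimal solution $(\mu,\pi)$ exists, and its objective value $\ell$ is at most
$f(\pi^*)$.

The function $\Lambda(\cdot;\mu,\pi)$ is affine. Adding $\one$ to its argument
changes it by $1+H(\gamma-1)=0$. By the constraints of~\eqref{eq:sub}, it is
therefore equal to $\ell$ on all of $\cL$. If $V^\pi\in\cL$, then
$T_\pi V^\pi=V^\pi$ gives
\[
 f(\pi)=\Lambda(V^\pi;\mu,\pi)=\ell\le f(\pi^*),
\]
so the returned policy is optimal. The oracle is called only at policies whose values
lie outside $\cL$. By Lemma~\ref{lem:reuse}, if iteration $n$ is reached, then
$\cL=\R^n$ and the test succeeds.
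\end{proof}

For $h=0$, the dual of~\eqref{eq:sub} is
\[
 \max_{\lambda\in\R^t:\ \sum_i\lambda_i=1}\ \Big\{\textstyle\sum_i\lambda_if(\pi_i)
 -H\max_{s,a}\big(-\sum_i\lambda_iA^{\pi_i}(s,a)\big)\Big\}.
\]
With equal weights, this objective is the lower bound that Ju and
Lan~\cite{julan} derive from their aggregated advantage gap function.
Algorithm~\ref{alg:bundle} optimizes their certificate over weights of either sign.
By complementary slackness, $\pi$ is greedy for $\sum_i\lambda_iQ^{\pi_i}$ wherever
$\mu$ is positive, so the update is a form of dual averaging with signed weights. The
dual is also an approximate linear program in the sense of~\cite{schweitzer}, with
past value functions as its basis.

\subsection{Strongly-polynomial time for every discount factor}
With a nonlinear regularizer, Theorem~\ref{thm:bundle} assumes that~\eqref{eq:sub} is
solved exactly, and it bounds only the number of iterations. For $h=0$ we can also
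bound the running time. We use the following result of~\cite{openai}: \emph{a
rational linear program that has an optimal solution can be solved with a number of
operations polynomial in its numbers of variables and constraints, on numbers of size
polynomial in its input size.}

This result cannot simply be applied $n$ times in a row. The output of one program
determines the input of the next, so the sizes could grow exponentially. We prevent
this by calling the oracle only at deterministic policies.

\begin{lemma}\label{lem:purify}
Let $h=0$, $V^\pi\notin\cL$ and $s\in\cS$. Let $\pi^a$ be obtained from $\pi$ by
replacing $\pi(\cdot|s)$ with $e_a$. Then $V^{\pi^a}\notin\cL$ for some action $a$.
\end{lemma}
\begin{proof}
The $n-1$ equations $(T_\pi v)(q)=v(q)$, $q\ne s$, are linearly independent, since
$I-\gamma P_\pi$ is invertible. They define a line that contains $V^\pi$ and every
$V^{\pi^a}$ (cf.~\cite{dadashi}). Suppose all $V^{\pi^a}$ lie in $\cL$. If two of them
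differ, then $\cL$ contains the line and hence $V^\pi$. If they all equal one vector
$v$, then $Q[v](s,a)=v(s)$ for all $a$, so $T_\pi v=v$ and $V^\pi=v\in\cL$. Both cases
contradict the hypothesis.
\end{proof}

\begin{corollary}\label{cor:allgamma}
For unregularized MDPs with rational data, Algorithm~\ref{alg:bundle} has an
implementation that uses at most $n$ policy gradients and is strongly-polynomial with
$\gamma$ part of the input.
\end{corollary}
\begin{proof}
When $V^\pi\notin\cL$, apply Lemma~\ref{lem:purify} at the states $1,\dots,n$ in turn,
finding a suitable action each time with the test of Lemma~\ref{lem:reuse}. After at
most $nk$ tests we have a deterministic policy whose value lies outside $\cL$. Take it
as $\pi_{t+1}$, as Theorem~\ref{thm:bundle} permits.

By Cramer's rule, the values and gradients of deterministic policies have size bounded
by a fixed polynomial in $L$. The same is then true, uniformly in $t$, of the data
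of~\eqref{eq:sub}, of the solution returned by~\cite{openai}, and of the linear systems
in the tests. In total we solve at most $n$ linear programs, each with $nk$ variables
and at most $n$ equations, and $O(n^2k)$ linear systems. Gaussian elimination is
strongly-polynomial~\cite{schrijver}, and it also implements the oracle when the model
is known.
\end{proof}

For a known model, strongly-polynomial solvability already follows
from~\cite{openai}. The corollary adds that it can be achieved from policy gradients
alone, with the smallest possible number of them.

\section{Lower bounds}\label{sec:lower}
In this section $h=0$, and $\gamma\in(0,1)$ is arbitrary.

\subsection{PMD without restarts}
We first show that Theorem~\ref{thm:main} cannot be obtained by tuning step sizes.
Call a Bregman distance \emph{symmetric} if $w$ is invariant under permutations of
the coordinates, as in the Euclidean and KL cases. Consider the usual PMD iteration
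\begin{equation}\label{eq:plain}
 \pi_0(\cdot|s)=u,\qquad
 \pi_{t+1}(\cdot|s)\in\argmin_{p\in\Delta_k}
 \{\eta_t(s)\langle Q^{\pi_t}(s,\cdot),p\rangle+D(\pi_t(\cdot|s),p)\}.
\end{equation}
The step sizes $\eta_t(s)\in(0,\infty]$ may be chosen with full knowledge of the MDP,
and $\eta_t(s)=\infty$ stands for a greedy step.

\begin{theorem}\label{thm:pmdlower}
Let $n,k\ge2$ and $M=(n-1)(k-1)$. There is an MDP on which, for every symmetric
Bregman distance and all step sizes, the iterate $\pi_t$ of~\eqref{eq:plain} is not
optimal for $t\le M-1$, and no policy greedy for $Q^{\pi_t}$ is optimal for
$t\le M-2$.
\end{theorem}
\begin{proof}
We first show that the update preserves order:
\begin{equation}\label{eq:order}
 \pi_t(a|s)\ge\pi_t(b|s)\ \text{ and }\ Q^{\pi_t}(s,a)<Q^{\pi_t}(s,b)
 \quad\Longrightarrow\quad\pi_{t+1}(a|s)\ge\pi_{t+1}(b|s).
\end{equation}
A greedy step gives $\pi_{t+1}(b|s)=0$. A finite step minimizes
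$w(p)-\langle y,p\rangle$, where
$y=\nabla w(\pi_t(\cdot|s))-\eta_t(s)Q^{\pi_t}(s,\cdot)$. The partial derivatives of a
symmetric convex function are ordered like its arguments, so $y_a>y_b$. If
$p_a<p_b$, then exchanging these two entries lowers the objective. This
proves~\eqref{eq:order}.

Let state $n$ be absorbing with zero costs. At a state $s<n$, action $a$ leads with
probability $a/k$ to a uniformly random state in $\{1,\dots,n-1\}$, and otherwise to
state $n$. Number the pairs with $s<n$ and $a<k$ by
$j(s,a)=(s-1)(k-1)+a\in\{1,\dots,M\}$. With $\epsilon=\gamma/(2nk^2)$, set
$c(s,a)=\epsilon^{j(s,a)}$ for these pairs, and $c(s,k)=0$. Then $V^*=0$, and an
optimal policy must choose action $k$ at every $s<n$. If $m_t$ denotes the mean of
$V^{\pi_t}$ over the states $s<n$, then
\[
 Q^{\pi_t}(s,a)=c(s,a)+\gamma(a/k)m_t,\qquad s<n.
\]

We prove by induction on $t\le M$ that
\begin{equation}\label{eq:sorted}
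 \pi_t(a|s)\ge\pi_t(b|s)\quad\text{whenever } j(s,a)\ge t+1\text{ and }b>a .
\end{equation}
This holds for the uniform policy $\pi_0$. Assume it for some $t\le M-1$, and take
the pair $(s,a)$ with $j(s,a)=t+1$. By~\eqref{eq:sorted}, the largest entry of
$\pi_t(\cdot|s)$ is attained at some $a'\le a$. This action has probability at least
$1/k$ and cost at least $\epsilon^{t+1}$. All costs are nonnegative, so
$m_t\ge\epsilon^{t+1}/(nk)$, and $\pi_t$ is not optimal. For any pair with
$j(s,a)\ge t+2$ and any $b>a$, it follows that
\[
 Q^{\pi_t}(s,b)-Q^{\pi_t}(s,a)\ge\frac{\gamma m_t}{k}-\epsilon^{t+2}
 \ge\epsilon^{t+2}>0 .
\]
Together with~\eqref{eq:order}, this gives~\eqref{eq:sorted} for $t+1$. For
$t\le M-2$, the last display with $(s,a,b)=(n-1,k-1,k)$ also shows that action $k$ is
not greedy at state $n-1$.
\end{proof}

For fixed $\gamma$, the bound of~\cite{julan} is therefore tight for their algorithm
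up to its logarithmic factor. Restarts lower the worst-case number of steps from
$\Omega(nk)$ to $O(n\log k)$.

\subsection{Arbitrary deterministic methods}
Our last result uses a resisting oracle, in the style of Nemirovski and
Yudin~\cite{ny}. At each call, the adversary makes one action of the queried policy
costly. It then adjusts the transitions of that action so that all earlier answers
remain valid.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $k\ge2$ and $\gamma\in(0,1)$. Consider any deterministic method that
calls the gradient oracle at most $n-1$ times, at arbitrary policies, and then outputs
a policy. There is an unregularized MDP on which its output is not optimal.
\end{theorem}
\begin{proof}
We may assume that there are exactly $n-1$ calls, at $\pi_1,\dots,\pi_{n-1}$. Denote
the output by $\pi_n$. We construct MDPs $\cM_0,\dots,\cM_n$ and affine functions
$\phi_0,\dots,\phi_{n-1}$ of the form
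\[
 \phi_t(v)=1+\langle y_t,v\rangle,\qquad\langle y_t,\one\rangle=0 .
\]
In $\cM_0$ all costs are zero and all transitions are uniform, and $\phi_0\equiv1$.

Given $\pi_t$, choose an action $a_t$ that it uses at state $t$, so that
$\theta_t:=\pi_t(a_t|t)>0$. Obtain $\cM_t$ from $\cM_{t-1}$ by setting
\[
 c(t,a_t)=\epsilon_t,\qquad \cP(\cdot|t,a_t)=\one/n+(\epsilon_t/\gamma)y_{t-1},
\]
where $\epsilon_t>0$ is small enough that this row is a probability vector. The change
adds $\epsilon_t\phi_{t-1}(v)$ to $Q[v](t,a_t)$ and leaves all other entries of $Q[v]$
as they were. If $t<n$, answer the call according to $\cM_t$, let $z_t$ be the value of
$\pi_t$ in $\cM_t$, and define
\[
 \phi_t(v):=\phi_{t-1}(v)-\frac{v(t)-v(n)}{\epsilon_t\theta_t}.
\]
This function has the required form.

We claim that $\phi_t(z_i)=0$ for $1\le i\le t\le n-1$. In $\cM_i$, the states
$i+1,\dots,n$ have not been modified. The fixed point equation for $z_i$ thus gives
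\[
 z_i(i+1)=\dots=z_i(n)=\gamma\langle\one,z_i\rangle/n,\qquad
 z_i(i)=z_i(n)+\theta_i\epsilon_i\phi_{i-1}(z_i).
\]
The second identity says that $\phi_i(z_i)=0$. The first shows that
$\phi_t(z_i)=\phi_{t-1}(z_i)$ for $t>i$. This proves the claim.

It follows that no change made after call $i$ alters $Q[z_i]$. Hence $z_i$ remains the
value of $\pi_i$ in every later MDP, and all answers are correct for $\cM_n$. On
$\cM_n$, the method therefore outputs $\pi_n$. In this MDP the costs are nonnegative
and every state has an action of zero cost, so $V^*=0$. However,
$V^{\pi_n}(n)\ge\theta_n\epsilon_n>0$.
\end{proof}

Together with Corollary~\ref{cor:runtime}(a) or Theorem~\ref{thm:bundle}, this shows
that the deterministic gradient complexity of finding an optimal policy is exactly
$n$, for every $k\ge2$ and every $\gamma\in(0,1)$.

\section{Conclusion}
We have shown that $n$ policy gradients are necessary and sufficient for a
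deterministic method to solve a discounted MDP, and that this number can be attained
in strongly-polynomial time. Restarting PMD from a balanced pool makes its iteration
count logarithmic in the number of actions, which no step size rule can do. A bundle
method removes the dependence on the actions and the discount factor altogether, and it
also handles convex regularizers.

Several questions remain. Theorem~\ref{thm:lower} does not cover methods that toss
coins. The bundle method solves a program that couples all states, and we do not know
whether state-wise prox-mappings can achieve a comparable iteration count for all
$\gamma$. Finally, the test in Lemma~\ref{lem:reuse} relies on exact gradients, and a
version that tolerates sampling error would be needed for reinforcement learning.

\appendix
\section{Proofs from Section~\ref{sec:pmd}}\label{app:size}
\begin{proof}[Proof of the size bound in Corollary~\ref{cor:runtime}]
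Fix $\gamma$, so that $N$ is a constant, and take $\bar D=1/2$. By Cramer's rule, the
values of deterministic policies have size polynomial in $L$. Hence, in every pass
through the loop, the sizes of $\underline v$, $\bar v$, $g$, $v_0$ and
$\eta_0,\dots,\eta_{N-1}$ are bounded by one polynomial in $L$, regardless of the
earlier passes.

The projection of a vector $y$ onto $\Delta_k$ has entries $\max\{y_a-\tau,0\}$, where
$\tau=(\sum_{a\in J}y_a-1)/|J|$ for some nonempty $J\subseteq\cA$. The critic is either
an affine map or the solution of a linear system. So the size of $(\pi_{t+1},v_{t+1})$
is at most a fixed polynomial in $L$ and the size of $(\pi_t,v_t)$. This polynomial is
composed with itself only $N$ times within a restart. All iterates therefore have size
polynomial in $L$, with a degree that may depend on $\gamma$.

The gradients stored in part (a) affect how a value function is computed, but not the
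result, so they cause no growth from one restart to the next. There are at most $n$ of
them, and each belongs to a deterministic policy or to a PMD iterate. Thus $B$, $C$,
$M_\pi$ and $b_\pi$ have polynomial size. Every stored inverse is the inverse of a
matrix of polynomial size, and so has polynomial size itself. The same holds for the
intermediate numbers in a single update formula and in Gaussian
elimination~\cite{schrijver}.
\end{proof}

\end{document}
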